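# Additive Noise Models Are Generically Identifiable under Noise Interactions of Every Order but the Last

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery on additive noise models usually relies on independence of the noise terms, which fails under hidden confounding. We show that very little of this assumption is needed. Consider acyclic models on $d$ variables with smooth mechanisms and a smooth positive noise density whose logarithm is a sum of functions of $k$ noise terms each. For every $k<d$, any fixed mechanisms and a generic noise law of this form, the observational distribution determines the graph, the mechanisms and the noise law among all such models. Independent noise is the case $k=1$, while for $k=d$ every graph fits every distribution. For other patterns of generic interactions and nowhere linear mechanisms, we give a necessary and sufficient graphical condition for identifiability among the models with fewest interactions. We also prove generic identifiability under latent class, Gaussian copula and Student copula confounding of all the variables. Finally, for generic noise of order $2\le k<d$, a linear algebra algorithm recovers the graph from derivatives of the score.

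## 1 Introduction

Restricting the form of the structural equations is a standard way to learn a causal graph without experiments. If each variable is a function of its parents plus an independent noise term, the graph is identifiable outside exceptional cases (Shimizu et al., 2006; Hoyer et al., 2009; Peters et al., 2014). Rolland et al. (2022) find the causal order from the score, the gradient of the log-density, when the noise is Gaussian. The NoGAM algorithm of Montagna et al. (2023) allows other noise laws, using the fact that the score of a leaf is a function of its own noise. All of these results need independent noise terms. Methods for hidden confounding typically leave confounded edges undetermined or exclude them (Maeda and Shimizu, 2021; Wang and Drton, 2023; Montagna et al., 2025). Others require linear mechanisms (Tramontano et al., 2024), or Gaussian noise and a growth condition (Li et al., 2024).

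Montagna et al. (2023) set out to discard assumptions on the noise that identifiability does not require. We ask whether independence is one of them. The log-density $g$ of the noise vector splits into interactions of orders $1,\ldots,d$, and independence removes all but the first order. We prove that for generic noise it is enough to remove the last, that is, to assume the single equation
$$\partial_1\partial_2\cdots\partial_d\,g=0 .$$
For $d\ge3$, every noise term may then depend on every other. The result needs no instrument, no unconfounded edge and no nonlinearity. It identifies the entire model, and with it all interventional and counterfactual distributions.

Section 2 defines the model and the meaning of "generic". Section 3 describes the obstructions caused by dependent noise. Section 4 extends the leaf identity of NoGAM and states the identifiability theorems. Section 5 derives an algorithm. The longer proofs and a comparison with earlier work are in the appendix.

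## 2 Background knowledge

**Model definition.** Let $V=\{1,\ldots,d\}$ with $d\ge2$. Smooth means $C^\infty$. A *model* $(f,g)$ consists of equations
$$X_i:=f_i(X)+N_i,\qquad i\in V, \tag{1}$$
with smooth mechanisms $f_i$, and a noise vector $N$ with density $e^{g}$, where $g:\mathbb R^d\to\mathbb R$ is smooth. Its graph $\mathcal G$ has an edge $j\to i$ when $\partial_jf_i\not\equiv0$, and must be acyclic. We write $\mathrm{PA}_i$, $\mathrm{CH}_i$ and $\mathrm{DE}_i$ for the parents, children and strict descendants of $i$. A *leaf* is a node without children. Constants can be moved between $f_i$ and $N_i$, so we normalize $f_i(0)=0$.

The map $T(x)=x-f(x)$ is a diffeomorphism with unit Jacobian determinant. The log-density and the score of $X$ are therefore
$$\ell=g\circ T,\qquad s=\nabla\ell .$$
We denote values of the noise by $z=T(x)$.

**Interactions definition.** For $D\subseteq V$ let $\partial_D=\prod_{i\in D}\partial_i$. The *interactions* of the noise are the members of
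$$\Delta(g)=\{D\ne\emptyset:\ \partial_Dg\not\equiv0\}.$$
This family contains all singletons and is closed under taking nonempty subsets. The *order* of the noise is the size of its largest interaction. The expansion $g(z)=g(0)+\sum_{D\neq\emptyset}\int_0^{z_D}\partial_Dg(t_D,0)\,dt_D$ shows that
$$g(z)=\sum_{C\in\mathcal C}u_C(z_C)+\text{const}, \tag{2}$$
where $\mathcal C$ is the family of maximal interactions. Order one means independence, and order two means a pairwise Markov random field. We say that $j\neq i$ *dominates* $i$ if every maximal interaction that contains $i$ also contains $j$.

**Genericity assumptions.** Some noise laws must be excluded, as they must for independent noise. We fix the mechanisms, draw the noise law at random, and prove statements with probability one. The exceptional null set may depend on the mechanisms.

Call a random smooth function *nondegenerate* if, for every $r$, its derivatives of orders $0,\ldots,r$ at any finite set of distinct points have a joint Lebesgue density. Examples are Gaussian processes with RBF kernel, and suitable arbitrarily small perturbations of any given function (Appendix A).

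**Condition 1.** Let $\mathcal C$ be a family of nonempty sets covering $V$, none contained in another. The noise is *generic on $\mathcal C$* if (2) holds with independent nondegenerate $u_C$. It is *generic of order $k$* if $\mathcal C$ consists of all sets of size $k$.

Under Condition 1 the maximal interactions are almost surely the members of $\mathcal C$. The proofs use the following property.

**Condition 2.** A random smooth function $g$ on $\mathbb R^d$ is *$C$-generic* if the following holds for all $r\ge1$, $b\geq 0$ and points $z^0,\ldots,z^b$ with $z^a_C\ne z^0_C$ for $a\ge1$. Among the derivatives of $g$ of orders $1,\ldots,r$ at these points, the block
$$\big(\partial^\alpha g(z^0):\ |\alpha|=r,\ \operatorname{supp}\alpha\subseteq C\big)$$
has a conditional Lebesgue density given all the others.

**Problem definition.** A *competitor* of $(f,g)$ is any model $(\tilde f,\tilde g)$ with the same distribution of $X$. Its graph is unrestricted, and it need not be generic. A model is *identifiable in a class* if it has no competitor in that class other than itself.

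## 3 Limits of identifiability under dependent noise

NoGAM obtains the noise of a leaf $l$ by regressing $X_l$ on the other variables. With dependent noise this residual is $N_l-\mathbf E[N_l\mid N_{V\setminus l}]$, so regression mixes causal effects with confounding. In three situations, no method can separate the two.

**Proposition 1.** *Let $(f,g)$ be a model.*

1. *For any acyclic mechanisms $\tilde f$, there is a competitor with mechanisms $\tilde f$. Hence no model is identifiable in the class of order at most $d$.*
2. *If a node is dominated by a non-descendant, there is a competitor with $\tilde f\ne f$ and $\Delta(\tilde g)\subseteq\Delta(g)$.*
3. *If the noise is jointly Gaussian, there is a competitor with $\tilde f\neq f$ whose noise has order at most two.*

*Proof.* For the first claim take $\tilde g=\ell\circ\tilde T^{-1}$. For the others, let $j\notin\{i\}\cup\mathrm{DE}_i$, and let $\phi\not\equiv0$ be smooth with $\phi(0)=0$. Change only the $i$th mechanism, setting
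$$\tilde f_i=f_i+\phi(T_j),\qquad \tilde g(z)=g\big(z+\phi(z_j)e_i\big). \tag{3}$$
The new parents of $i$ are non-descendants, so the graph stays acyclic, and $\tilde g\circ\tilde T=g\circ T$. If $j$ dominates $i$, every term of (2) keeps its set of arguments. If $g$ is quadratic, take $i$ to be a leaf. Then $\tilde g=g+\phi(z_j)\partial_ig+\frac12\phi(z_j)^2\partial_i^2g$, which has order at most two because $\partial_ig$ is affine. ∎

**Example 1.** Take three variables in the causal order $1,2,3$, with $g=u_{12}+u_{13}+u_{23}$, and apply (3) with $i=3$ and $j=2$. If $u_{13}=0$, the noise stays pairwise, so the effect of $X_2$ on $X_3$ is undetermined. Otherwise the change creates the three-way interaction
$$\partial_1\partial_2\partial_3\tilde g=\phi'(z_2)\,(\partial_1\partial_3^2u_{13})\big(z_1,z_3+\phi(z_2)\big),$$
which vanishes for Gaussian noise but not in general. Additional dependence can thus exclude a false explanation, provided it is not Gaussian.

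## 4 Identifiability via the score function

### 4.1 Score function of a leaf

Let $E_j=\sum_i(DT^{-1})_{ij}\,\partial_i$, where $DT^{-1}$ is the inverse of the Jacobian matrix at $x$. This vector field is the derivative $\partial/\partial z_j$ written in the observed coordinates. The fields $E_j$ commute, and $E_D=\prod_{j\in D}E_j$ satisfies $E_D\ell=(\partial_Dg)\circ T$.

If $l$ is a leaf, then $E_l=\partial_l$ and $s_l=(\partial_lg)\circ T$. For noise of order at most $k$ it follows that
$$\boxed{E_D\,s_l=0\quad\text{for all }D\subseteq V\setminus\{l\}\text{ with }|D|=k.} \tag{4}$$
Moreover, no mechanism depends on $x_l$. The coefficients of $E_D$ are therefore **constant along every line parallel to the $l$th axis**.

**Discussion.** For $k=1$, Equation (4) says that $s_l$ is a function of $N_l$, which is the identity behind NoGAM. In the form (4) it needs no regression. On a single line, the unknown mechanisms enter only through finitely many constants. The next lemma says that finitely many constants cannot cancel a generic interaction.

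An *operator* is an expression $L=\sum_{1\le|\alpha|\le r}a_\alpha\partial^\alpha$ with constant coefficients. If its order is $r$, its *symbol* is $\sigma_L(\xi)=\sum_{|\alpha|=r}a_\alpha\xi^\alpha$. An *$m$-segment* is an open segment parallel to the $m$th axis whose other coordinates are rational. Put
$$W_C(x)=\operatorname{span}\{\nabla T_c(x):c\in C\}.$$

**Lemma 1.** *Fix the mechanisms, let $g$ be any $C$-generic function, and set $F=g\circ T$. With probability one, the following holds simultaneously for all $m$, all $m$-segments $I$, and all operators $L_1,\ldots,L_R$ of strictly increasing orders. Suppose that*

- *for some $c\in C$, $\partial_mT_c$ has no zero on $I$, and*
- *for every $x\in I$, none of the symbols $\sigma_{L_\rho}$ vanishes identically on $W_C(x)$.*

*Then no nonzero polynomial $Q$ satisfies $Q(L_1F,\ldots,L_RF)\equiv0$ on $I$. In particular, $L_1F\not\equiv0$ on $I$.*

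The proof is in Appendix B. The operators may be chosen after seeing $g$, so they can be built from an arbitrary competitor.

### 4.2 Identifying the model

Call $f$ *nowhere linear* if no $\partial_jf_i$ with $j\in\mathrm{PA}_i$ is constant on a nonempty open set.

**Theorem 1.** *Fix any mechanisms $f$, and let the noise be generic on $\mathcal C$. With probability one:*

*(a) For every competitor there is a permutation $\pi$ of $V$ with $\pi(\Delta(g))\subseteq\Delta(\tilde g)$. Thus no competitor has fewer interactions or a lower order.*

*(b) If no node is dominated, the model is identifiable in the class of models with at most $|\Delta(g)|$ interactions.*

*(c) If $f$ is nowhere linear, the model is identifiable in that class if and only if no node is dominated by a non-descendant.*

The proof is in Appendix C. When $\mathcal C$ consists of all sets of size $k<d$, no node is dominated, and every noise of order at most $k$ has at most $|\Delta(g)|$ interactions. This gives the result announced in the title.

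**Corollary 1.** *Let $1\le k\le d-1$. For any fixed mechanisms and generic noise of order $k$, the model is almost surely identifiable in the class of all models with noise of order at most $k$.*

**Discussion.** By Proposition 1, the range of $k$ cannot be enlarged, and genericity cannot be replaced by a nonlinearity condition on $f$. The order need not be known in advance: by (a), it is the smallest order that fits the distribution. Part (c) shows that the causal graph and the noise pattern matter jointly. For instance, with generic pairwise noise on the path $1-2-3$, a nowhere linear model is identifiable in the class of (b) exactly when node $2$ descends from both other nodes.

### 4.3 Hidden confounders

A latent class that affects all the noise terms typically creates interactions of order $d$, but of a special form. Let $\mathcal N_k$ be the set of log-densities
$$g(z)=\sum_{|C|=k}u_C(z_C)+\Psi\big(h_1(z_1),\ldots,h_d(z_d)\big). \tag{5}$$
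Here $u_C$ and $h_i:\mathbb R\to\mathbb R^q$ are arbitrary smooth functions, and $q$ is any positive integer. The function $\Psi$ is real analytic on a connected open set containing the range of $h=(h_1,\ldots,h_d)$. We require its partial derivatives to generate a ring of finite transcendence degree over $\mathbb R$. This holds, for example, whenever $\nabla\Psi$ is rational.

The class $\mathcal N_1$ already contains two standard models of confounding.

- **Copulas.** Let $N_i=h_i^{-1}(Y_i)$, where the $h_i$ are increasing diffeomorphisms and $Y$ is Gaussian or Student with any nonsingular correlation matrix. Then $\Psi$ is the log-density of $Y$, and $u_i=\log h_i'$.
- **Latent classes.** Let $e^{g(z)}\propto\sum_{a=1}^q\exp\sum_iv_{ia}(z_i)$. Then $h_i=(e^{v_{ia}})_a$ and $\Psi(y)=\log\sum_a\prod_iy_{ia}$.

**Theorem 2.** *Let $\mathcal H$ be a family of sets of size $k$ such that, for all $i\ne j$, some member contains $i$ but not $j$. Fix any mechanisms, and let $g\in\mathcal N_k$ be $C$-generic for every $C\in\mathcal H$. With probability one, the model is identifiable in the class of all models with noise in $\mathcal N_k$.*

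The proof is in Appendix D. Appendix A verifies the hypothesis for the two examples, with $\mathcal H$ the family of singletons.

**Corollary 2.** *Let $d\ge2$ and fix any mechanisms. Suppose the noise follows the copula model with a fixed law of $Y$ and independent nondegenerate $h_i$, or the latent class model with independent nondegenerate $v_{ia}$. Then the model is almost surely identifiable among all models with noise in $\mathcal N_1$.*

**Discussion.** The correlation matrix, the number of classes and the type of confounding are all unknown, and no count of interactions is imposed on competitors. Theorem 2 also covers sparse random fields. Generic pairwise noise on an undirected graph of minimum degree at least two gives identifiability among *all* pairwise models, for every causal graph. The degree bound is necessary for that conclusion: if $i$ has no neighbor other than possibly $j$, then (3) preserves pairwise noise whenever $j\notin\mathrm{DE}_i$.

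## 5 Method

We now make Corollary 1 constructive. Put $b=\binom{d+k}{k}-1$ and $\nu=\binom{d-1}{k}$. A *design* is a point $x$ with distinct offsets $t_1,\ldots,t_b$. It is *admissible* if, for every edge $m\to c$,

- $\partial_mf_c$ is nonzero at $x$ and at each point $x+t_ae_m$, and
- $f_c$ takes distinct values at the $b$ points $x+t_ae_m$.

For real analytic mechanisms, almost every design is admissible. In general, small offsets suffice at any point where all edge derivatives are nonzero. For each node $m$, form the $b\times b$ matrix
$$H_m=\big(\partial^\alpha s_m(x+t_ae_m)\big)_{1\le a\le b,\ 1\le|\alpha|\le k}.$$
We identify vectors in its kernel with operators.

**Lemma 2.** *Fix the mechanisms and an admissible design, and let the noise be generic of order $k\le d-1$. With probability one, $\dim\ker H_m\le\binom{d-1-|\mathrm{CH}_m|}{k}$ for all $m$, and*
$$\dim\ker H_m=\nu\iff m\text{ is a leaf}.$$
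*For a leaf, the kernel is spanned by the operators in (4), with coefficients evaluated at $x$.*

With three variables and generic pairwise noise, a node is thus a leaf exactly when a $9\times9$ determinant vanishes.

For $k\ge2$, the kernel of a single leaf $l$ reveals the whole graph. Let $\Sigma$ be the space of polynomials $\xi_l\sum_{|\alpha|=k}a_\alpha\xi^\alpha$ with $(a_\alpha)\in\ker H_l$, and set
$$\mathcal A=\big\{B\in\mathbb R^{d\times d}:\ \langle B\xi,\nabla\sigma(\xi)\rangle\in\Sigma\ \text{ for all }\sigma\in\Sigma\big\}. \tag{6}$$
This is a linear system in $B$.

**Lemma 3.** *If $k\ge2$ and the conclusion of Lemma 2 holds, then $\mathcal A$ consists exactly of the matrices that have all of $\nabla T_1(x),\ldots,\nabla T_d(x)$ as eigenvectors.*

> **Algorithm 1.** Input: the matrices $H_1,\ldots,H_d$, exact or estimated.
>
> 1. Choose $l$ to minimize the $\nu$th smallest singular value of $H_l$.
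> 2. Take the span of its $\nu$ trailing right singular vectors as the kernel, and form $\Sigma$.
> 3. Take the span of the $d$ trailing right singular vectors of the system (6) as $\mathcal A$.
> 4. Project a standard Gaussian matrix onto $\mathcal A$, and arrange the eigenvectors of the result as rows.
> 5. Permute the rows to maximize the absolute product of the diagonal, and divide each row by its diagonal entry. Call the result $J$.
> 6. Return $I-J$.

**Theorem 3.** *Under the assumptions of Lemma 2, let $k\ge2$. With probability one over the noise law and the Gaussian matrix, Algorithm 1 returns $Df(x)$ from exact inputs, and its nonzero entries are the edges of $\mathcal G$. Moreover, there are $\varepsilon_0,\kappa>0$ such that input errors of size $\varepsilon\le\varepsilon_0$ cause an output error of at most $\kappa\varepsilon$. These constants depend on the model, the design and the Gaussian matrix.*

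The three statements are proved in Appendix E.

### 5.1 Algorithmic and sample complexity

Given its inputs, the algorithm performs standard decompositions of matrices of size $d^{O(k)}$ and solves one assignment problem.

The inputs can be estimated from $n$ independent observations. Use a kernel density estimator with a smooth compactly supported kernel of order $\beta$ and bandwidth $w$. At a fixed point, its derivatives up to order $k+1$ have bias $O(w^\beta)$ and variance $O(n^{-1}w^{-d-2k-2})$. Since the density is positive, balancing these terms gives
$$\varepsilon=O_P\big(n^{-\beta/(2\beta+d+2k+2)}\big).$$
By Theorem 3, thresholding the output at $1/\log n$ recovers $\mathcal G$ with probability tending to one. This guarantee is for a fixed model and is not uniform.

## 6 Conclusion

For smooth acyclic additive models, generic identifiability survives noise interactions of every order below $d$, as well as latent class and Gaussian or Student copula confounding. For nowhere linear mechanisms and generic noise on a given pattern, domination by a non-descendant is the only obstruction among the models with fewest interactions. Unrestricted confounding remains unidentifiable, by Proposition 1. Our algorithm covers noise in which all $k$-sets interact. The other cases are identifiability results only, and we report no experiments.

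## Appendix A. Generic noise laws

**Nondegenerate functions.** Given a smooth $u^0$, let
$$u(z)=u^0(z)+\sum_\alpha\epsilon_\alpha U_\alpha\,z^\alpha e^{-|z|^2},$$
with independent $U_\alpha$ uniform on $[-1,1]$. Take $\epsilon_\alpha>0$ decreasing fast enough that the series and all its derivatives converge uniformly. By Hermite interpolation, finitely many terms span all possible values of a given finite list of derivatives at distinct points. These terms have a joint density and are independent of the others, so $u$ is nondegenerate.

The perturbation is bounded and can be made arbitrarily small, so it preserves integrability of $e^g$. With $u^0(t)=t$ and small $\epsilon_\alpha$, it gives a nondegenerate increasing diffeomorphism.

A Gaussian process with RBF kernel is also nondegenerate. Its spectral density is positive, so every nontrivial linear combination of derivative evaluations has positive variance.

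**Checking Condition 2.** A conditional density given a larger $\sigma$-field implies one given a smaller $\sigma$-field. In each case below, we condition on all the independent random functions but one. We also condition on all the relevant derivatives of that function, except those named.

- *Any partial sum of (2) that includes $u_C$, under Condition 1.* The order-$r$ derivatives of $u_C$ at $z^0_C$ enter only the block of Condition 2, and do so additively. The sum is therefore $C$-generic.
- *Copulas.* The derivative $h_i^{(r+1)}(z_i^0)$ enters only $\partial_i^rg(z^0)$, linearly and with coefficient $1/h_i'(z_i^0)$. So $g$ is $\{i\}$-generic.
- *Latent classes.* The derivative $v_{i1}^{(r)}(z_i^0)$ enters only $\partial_i^rg(z^0)$, linearly. Its coefficient is the posterior probability of the first class, which is positive. So $g$ is $\{i\}$-generic.

The normalizing constant plays no role, since Condition 2 involves only derivatives of positive order.

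## Appendix B. Proof of Lemma 1

Let $J^r(x)=(\partial^\alpha F(x))_{1\le|\alpha|\le r}$.

**Claim.** *Fix $r\ge1$, points $x^1,\ldots,x^b$ with pairwise distinct $T_C(x^a)$, and a finite-dimensional space $K_0$ of polynomials in the entries of $J^r$. Let $K_a$ consist of those that vanish at $J^r(x^1),\ldots,J^r(x^a)$. Almost surely, whenever $K_a=K_{a-1}$, every $P\in K_a$ satisfies*
$$\sum_{|\alpha|=r}\xi^\alpha\,\frac{\partial P}{\partial J_\alpha}\big(J^r(x^a)\big)=0\qquad\text{for all }\xi\in W_C(x^a). \tag{7}$$

*Proof.* Apply Condition 2 with $z^0=T(x^a)$ and the images of the earlier points. Let $\zeta$ be the distinguished block, and condition on all the other derivatives. This fixes $K_{a-1}$. It also fixes a finite spanning set of $K_{a-1}$, namely the orthogonal projections of a fixed basis of $K_0$.

By the chain rule, $J^r(x^a)$ is an affine function of $\zeta$. For each $P$ in the spanning set, $P(J^r(x^a))$ is thus a polynomial in $\zeta$. Since $\zeta$ has a density, this polynomial is either identically zero or almost surely nonzero. So, outside a null event, $K_a=K_{a-1}$ implies that it is identically zero for every $P\in K_{a-1}$.

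Write $\xi=\sum_{c\in C}\lambda_c\nabla T_c(x^a)$. Among the derivatives of order at most $r$ at $z^0$, adding $\theta\langle\lambda,z_C-z_C^0\rangle^r/r!$ to $g$ changes only $\zeta$. It adds $\theta\xi^\alpha$ to $\partial^\alpha F(x^a)$ for $|\alpha|=r$ and leaves lower orders unchanged. Differentiating in $\theta$ gives (7). ∎

We work on the event where the Claim holds for all $r$, all finite sequences of rational points with distinct $T_C$, and all spaces $K_0$ consisting of the polynomials up to a given degree. There are countably many such choices, so this event has probability one.

Suppose $P(J^r)\equiv0$ on $I$, and choose such a space $K_0$ containing $P$. In any subsegment of $I$, take more than $\dim K_0$ rational points. Their images under $T_C$ are distinct, because $T_c$ is strictly monotone on $I$. The spaces $K_a$ cannot shrink at every step, and they all contain $P$. Hence $P$ satisfies (7) on a dense subset of $I$.

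Now suppose $Q(L_1F,\ldots,L_RF)\equiv0$ on $I$, with $Q\ne0$ of least degree. Then $Q$ is not constant. Let $\rho$ be the index of the last variable on which it depends, and let $r$ be the order of $L_\rho$. The relation is a polynomial in $J^r$, and order-$r$ entries enter only through $L_\rho F$. So (7) reads
$$\sigma_{L_\rho}(\xi)\,(\partial_\rho Q)(L_1F,\ldots,L_RF)=0 .$$
By hypothesis, some $\xi\in W_C(x)$ makes the first factor nonzero. The second factor therefore vanishes on a dense subset of $I$, and by continuity on all of $I$. This contradicts the minimality of $Q$. ∎

## Appendix C. Proof of Theorem 1

We work on the event where the maximal interactions are the members of $\mathcal C$, and where Lemma 1 holds for every partial sum of (2) and every $C$ occurring in that sum. This event does not depend on the competitor.

Given a competitor, let $\tilde E_j$ be its vector fields, and put $M_{ij}=\tilde E_jT_i$. The matrix $M$ is invertible, and
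$$\nabla T_i=\sum_jM_{ij}\nabla\tilde T_j. \tag{8}$$
Call an open box *regular* if each entry of $M$ vanishes either everywhere or nowhere on it. Every nonempty open set contains a regular box, around a point where the number of nonzero entries is largest. On a regular box, define
$$S_C=\{j:\ M_{cj}\ne0\text{ for some }c\in C\}.$$

**Step 1: on every regular box, $S_C\in\Delta(\tilde g)$ for all $C\in\mathcal C$.**

Number the nodes in a topological order of the competitor. Let $\mathcal F=\{C\in\mathcal C:S_C\notin\Delta(\tilde g)\}$, and suppose it is nonempty. Choose $C\in\mathcal F$ for which $m=\max S_C$ is largest. Put
$$D=S_C,\qquad F=\sum_{C'\in\mathcal F}u_{C'}(T_{C'}).$$

Since $D\notin\Delta(\tilde g)$, we have $\tilde E_D\ell=0$. If $C'\in\mathcal C\setminus\mathcal F$, then $D\not\subseteq S_{C'}$. So some $\tilde E_j$ with $j\in D$ annihilates $u_{C'}(T_{C'})$ on the box. The fields commute, and it follows that $\tilde E_DF=0$ on the box.

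Triangularity gives $\partial_i=\tilde E_i+\sum_{j>i}(\partial_i\tilde T_j)\tilde E_j$. By the choice of $m$, the function $F$ depends only on $x_1,\ldots,x_m$ on the box, and so does $T_C$. Also, some $c\in C$ has $\partial_mT_c=M_{cm}\ne0$ there.

The leading $m\times m$ block of $D\tilde T^{-1}$ is the inverse of the leading block of $D\tilde T$, so it depends only on $x_1,\ldots,x_{m-1}$. On functions of $x_1,\ldots,x_m$, each $\tilde E_j$ with $j\le m$ acts through this block. Consequently, along an $m$-segment in the box, $\tilde E_DF=LF$ for an operator $L$ with constant coefficients.

On $W_C(x)$, the symbol of $L$ is $\prod_{j\in D}\langle\tilde E_j,\xi\rangle$. Each factor is a nonzero linear form on $W_C(x)$, because $\langle\tilde E_j,\nabla T_c\rangle=M_{cj}$ and $j\in S_C$. The product is therefore not identically zero, and $LF\equiv0$ contradicts Lemma 1.

**Step 2: proof of (a).** On a regular box, choose a permutation $\pi$ with $M_{i\pi(i)}\ne0$ for all $i$. One exists because $\det M\ne0$. Then $\pi(C)\subseteq S_C\in\Delta(\tilde g)$ for every $C\in\mathcal C$, which proves (a).

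Assume from now on that $|\Delta(\tilde g)|\le|\Delta(g)|$. Then $\Delta(\tilde g)=\pi(\Delta(g))$. Each $\pi(C)$ is thus maximal in $\Delta(\tilde g)$, so $S_C=\pi(C)$. Hence
$$M_{i\pi(j)}\ne0\ \Longrightarrow\ j=i\ \text{ or }\ j\text{ dominates }i. \tag{9}$$
To prove identifiability, it suffices to show $DT=D\tilde T$ on a dense set. Continuity and the normalization then give $f=\tilde f$, and so $g=\tilde g$.

**Step 3: proof of (b).** By (8) and (9), $\nabla\tilde T_{\pi(i)}=\lambda_i\nabla T_i$ on the box, for some functions $\lambda_i$. Coordinate $\pi(i)$ of this identity gives $1=\lambda_i\partial_{\pi(i)}T_i$, so $\pi(i)\in\{i\}\cup\mathrm{PA}_i$. A nontrivial cycle of $\pi$ would give a directed cycle in $\mathcal G$. Hence $\pi$ is the identity, and every $\lambda_i=1$.

**Step 4: proof of (c).** Necessity is the second claim of Proposition 1.

For sufficiency, shrink the box so that $\partial_jf_i\ne0$ on it for every edge $j\to i$. This is possible because $f$ is nowhere linear. By (9), row $i$ of the matrix $(M_{i\pi(j)})_{ij}$ is supported on $\{i\}\cup\mathrm{DE}_i$. Matrices with this pattern form an algebra containing the identity, so the inverse has the same pattern. Thus
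$$\nabla\tilde T_{\pi(i)}=\lambda\nabla T_i+\sum_{e\in\mathrm{DE}_i}\mu_e\nabla T_e. \tag{10}$$
The coefficients are the derivatives of $\tilde T_{\pi(i)}$ in the coordinates $z=T(x)$.

We prove that $\pi(i)=i$ and $\nabla\tilde T_i=\nabla T_i$ on the box, by induction in reverse topological order of $\mathcal G$. Assume this for all descendants of $i$, and put $j=\pi(i)$. Then $j\notin\mathrm{DE}_i$. Moreover, every edge of $\mathcal G$ that points into $\mathrm{DE}_i$ is an edge of the competitor's graph $\tilde{\mathcal G}$.

Suppose $\mu_e\ne0$ at some point. Among $e$ and its descendants, let $e'$ be the last in topological order with $\mu_{e'}\ne0$ at that point. Coordinate $e'$ of (10) gives $\partial_{e'}\tilde T_j=\mu_{e'}\ne0$. So $\tilde{\mathcal G}$ has a directed path from $i$ through $e$ and $e'$ to $j$. Since $\tilde{\mathcal G}$ is acyclic,
$$\mu_e\ne0\ \Longrightarrow\ j\ne i\ \text{ and }\ j\notin\mathrm{PA}_e. \tag{11}$$
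Coordinate $j$ of (10) therefore reduces to $1=\lambda\,\partial_jT_i$.

Suppose $j\ne i$. Then $j\in\mathrm{PA}_i$ and $\partial_jf_i=-1/\lambda$. We differentiate this identity in each $z_a$.

- If $a\in\{i\}\cup\mathrm{DE}_i$, the parents of $i$ do not depend on $z_a$, so neither does $\partial_jf_i$.
- Otherwise (10) gives $\partial\tilde T_j/\partial z_a=0$ on the box. Then $\lambda=\partial\tilde T_j/\partial z_i$ has zero derivative in $z_a$.

So $\partial_jf_i$ is constant on the box, although $f$ is nowhere linear. This contradiction shows that $j=i$. Then $\lambda=1$, and all $\mu_e$ vanish by (11). The induction is complete. ∎

## Appendix D. Proof of Theorem 2

For $U\subseteq V$, let $f^U$ be $f$ with the mechanisms of the nodes in $U$ set to zero. We work on the event where Lemma 1 holds for every $f^U$ and every $C\in\mathcal H$. We use $M$, $S_C$ and regular boxes as in Appendix C.

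**Step 1: a leaf $m$ of the competitor is a leaf of the model, and $\tilde f_m=f_m$.**

Here $\tilde E_m=\partial_m$, and the coefficients of all the $\tilde E_j$ are constant along $m$-segments. On a regular box, take any $i$ with $\partial_mT_i=M_{im}\ne0$, and any $C\in\mathcal H$ containing $i$. We claim that $|S_C|\le k$.

If not, choose $D\subseteq S_C$ with $|D|=k+1$, and $j\in D\setminus\{m\}$. Along an $m$-segment in the box, $L_r=\tilde E_j^{\,r}\tilde E_D$ for $r\ge0$ are operators of strictly increasing orders. Their symbols are products of nonzero linear forms on $W_C(x)$. By Lemma 1, no finite collection of the functions $L_r\ell$ satisfies a polynomial relation on the segment.

Write $\tilde g$ in the form (5). The derivative $\partial_D$ annihilates the first sum, so
$$L_r\ell=\big(\partial_j^r\partial_D(\Psi\circ h)\big)\circ\tilde T .$$
Along the segment only $\tilde z_m=\tilde T_m$ varies, and this variable is differentiated at most once. So each $L_r\ell$ is a polynomial, with constant coefficients, in the derivatives of $\Psi$ at $h(\tilde z)$ and the $q$ entries of $h_m'(\tilde z_m)$.

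Replace those $q$ entries by indeterminates. The resulting expressions lie in an integral domain of finite transcendence degree, so sufficiently many of them satisfy a nonzero polynomial relation. The relation persists after evaluation along the segment. This contradiction proves the claim.

By (8), $W_C\subseteq\operatorname{span}\{\nabla\tilde T_j:j\in S_C\}$. Since $\dim W_C=k$, the two spaces are equal. Now intersect over all $C\in\mathcal H$ containing $i$. By the hypothesis on $\mathcal H$, the intersection is the line spanned by $\nabla T_i$. It is also spanned by a subset of the basis $(\nabla\tilde T_j)_j$, and hence by one member.

Only $\nabla\tilde T_m$ has a nonzero $m$th coordinate, so $\nabla T_i$ is parallel to $\nabla\tilde T_m$. This applies to $i=m$ and gives $\nabla T_m=\nabla\tilde T_m$. By linear independence, no other $i$ has $\partial_mT_i\ne0$. The union of the regular boxes is dense, which proves Step 1.

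**Step 2: iteration.** Replace the variable $X_m$ by $X_m-f_m(X)$. In neither model does any mechanism depend on $x_m$. So $(f^{\{m\}},g)$ and $(\tilde f^{\{m\}},\tilde g)$ are again competitors, with unchanged noise laws. Repeat along a reverse topological order of $\tilde{\mathcal G}$. Each node is a leaf of the modified competitor when its turn comes, so $f=\tilde f$ and $g=\tilde g$. ∎

## Appendix E. Proofs for Section 5

**Proof of Lemma 2.** Let $x^a=x+t_ae_m$, and let $K_a$ be the kernel of the first $a$ rows of $H_m$, so that $\dim K_0=b$. Call a set $C$ of size $k$ *active* if it meets $\{m\}\cup\mathrm{CH}_m$. For an active set, admissibility ensures that the $T_C(x^a)$ are distinct and that $\xi_m$ does not vanish identically on $W_C(x^a)$.

For every active $C$ and every $r\le k$, apply the Claim of Appendix B at order $r+1$ to the linear expressions $L\partial_m\ell$, with $L$ of order at most $r$. Almost surely, if $K_a=K_{a-1}$, every nonzero $L\in K_a$ satisfies $\xi_m\sigma_L(\xi)=0$ on $W_C(x^a)$. Hence $\sigma_L$ vanishes on $W_C(x^a)$ for all active $C$.

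Use coordinates $\eta$ defined by $\xi=\sum_i\eta_i\nabla T_i(x^a)$. Then $\sigma_L$ has no monomial supported in an active set. The only remaining monomials of degree at most $k$ are $\eta_D=\prod_{i\in D}\eta_i$, with $|D|=k$ and $D$ disjoint from $\{m\}\cup\mathrm{CH}_m$.

Every nonzero element of $K_a$ therefore has order $k$, and taking the order-$k$ part embeds $K_a$ in a space of dimension $\binom{d-1-|\mathrm{CH}_m|}{k}$. So $\dim K_a$ drops at each step until it meets this bound, which it does within $b$ steps. For a non-leaf, the bound is at most $\binom{d-2}{k}<\nu$.

For a leaf, the $\nu$ operators in (4) lie in the kernel. Their symbols are the linearly independent monomials $\eta_D$, so they span it. ∎

**Proof of Lemma 3.** Use the coordinates $\eta$ at $x$. Since $l$ is a leaf, $\xi_l=\eta_l$. Thus $\Sigma$ is spanned by the $\eta_D$ with $|D|=k+1$ and $l\in D$.

In these coordinates, a matrix acts in (6) as $\sum_{i,j}B_{ij}\eta_j\,\partial/\partial\eta_i$. Diagonal matrices preserve $\Sigma$. Conversely, let $B\in\mathcal A$ and $i\ne j$. Since $3\le k+1\le d$, some $D$ of size $k+1$ contains $i$, $j$ and $l$. In the image of $\eta_D$, the monomial $\eta_j^2\,\eta_{D\setminus\{i,j\}}$ has coefficient $B_{ij}$. No element of $\Sigma$ contains a square, so $B_{ij}=0$. ∎

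**Proof of Theorem 3.** By Lemmas 2 and 3, the first three steps find a leaf and the $d$-dimensional space $\mathcal A$. The projected Gaussian matrix has a density on $\mathcal A$, so its eigenvalues are real and almost surely distinct. Its eigenvectors are the rows of $DT(x)$, up to order and scale. As in Step 3 of Appendix C, acyclicity leaves exactly one order with a zero-free diagonal. Hence $J=DT(x)=I-Df(x)$. By admissibility, the nonzero entries of $Df(x)$ are the edges.

For stability, the singular value in step 1 is zero at leaves and positive elsewhere, so small errors still select a leaf. Write (6) as $(I-\Pi)R(B)\Pi=0$, where $R(B)$ is the action of $B$ on forms of degree $k+1$ and $\Pi$ is the orthogonal projector onto $\Sigma$.

Steps 2 and 3 take singular subspaces separated by a positive gap from the remaining singular values, and the map from $\ker H_l$ to $\Sigma$ is injective. Step 4 takes eigenvectors of simple real eigenvalues. In step 5 the maximizing permutation is unique, and the divisors are nonzero. Each operation is locally Lipschitz, and so is their composition. Taking the worst constants over the finitely many leaves completes the proof. ∎

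## Appendix F. Comparison with NoGAM and related work

Lemma 1 of Montagna et al. (2023) is the starting point for (4). NoGAM finds a leaf by two regressions and then deletes it. With dependent noise, the regression is biased, and deleting a variable can raise the order of the remaining noise. We use a rank test in place of the regressions. In Appendix D, we replace a leaf by its noise instead of deleting it. For independent noise on both sides, generic identifiability is due to Hoyer et al. (2009) and Peters et al. (2014).

The closest result with dependent noise and an unknown nonlinear graph is that of Li et al. (2024), for jointly Gaussian noise and mechanisms of sublinear growth. Their competitors also have Gaussian noise, so there is no conflict with Proposition 1. Park and Gupta (2012) use a Gaussian copula to correct for confounding in a linear regression whose direction is known.

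Three ideas come from other settings. Morioka and Hyvärinen (2024) use pairwise potentials to identify latent variables that are mixed within known groups. The passage from Step 1 to Step 2 in Appendix C follows the sparsity argument of Zhang et al. (2024), whose intimate neighbors correspond to our dominating nodes; they obtain the required support constraints from many environments, whereas we have one distribution. Finally, (6) adapts the Lie algebra technique of Kayal (2012), and the permutation step of Algorithm 1 is that of Shimizu et al. (2006).
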